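\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,booktabs,xspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\ltsp}{\textsc{LTSP}\xspace}
\newcommand{\DP}{\textbf{DP}\xspace}
\newcommand{\simpledp}{\textbf{SimpleDP}\xspace}
\newcommand{\nreq}{n_{\mathit{req}}}
\newcommand{\nskip}{n_{\mathit{skip}}}
\newcommand{\near}{\mathit{near}}
\newcommand{\far}{\mathit{far}}
\newcommand{\lag}{\mathit{lag}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\run}{\mathcal R}
\newcommand{\bu}{\mathbf u}
\newcommand{\Choice}{\mathsf{Choice}}
\newcommand{\Test}{\mathsf{Check}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Call}{\mathsf{Call}}

\title{Two Lower Bounds for the Linear Tape Scheduling Problem}
\author{Claude}
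\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Tape Scheduling Problem asks how to move the head of a magnetic tape
so as to minimize the average service time of $n$ read requests on $\nreq$
distinct files, when each U-turn incurs a penalty. Honor\'e, Simon and Suter
solved it by dynamic programming in time $O(\nreq^3\cdot n)$ and asked whether
this can be improved. They also conjectured that their faster heuristic
\simpledp is a $5/3$-approximation.

We show that, under the combinatorial $k$-Clique hypothesis, no combinatorial
algorithm improves either exponent: times $O(\nreq^{3-\varepsilon}\cdot n)$ and
$\nreq^{O(1)}\cdot n^{1-\varepsilon}$ are both impossible. The hard instances
have a positive U-turn penalty and many requests per file ($n\ge\nreq^{40}$).
The restriction to combinatorial algorithms is necessary for the first bound, as
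the recent subcubic min-plus product yields an exact algorithm using
$O(\nreq^{2.998}\cdot n)$ arithmetic operations in expectation. Finally, we
disprove the conjecture: for every value of the penalty, the approximation ratio
of \simpledp is exactly~$3$.
\end{abstract}

\section{Introduction}

Archives that are too large for disks are commonly kept on magnetic tapes. A tape
is cheap, but it must be wound to the position of a file before that file can be
read. When a batch of requests targets one cartridge, the waiting time of the
users therefore depends heavily on the order in which they are served.

The Linear Tape Scheduling Problem (\ltsp), introduced by Cardonha and Villa
Real~\cite{CV16}, models this decision on a single track. The head starts at the
right end, files are read from left to right, and the average service time is to
be minimized. On its way to the left, the head may make \emph{detours} to read
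urgent files, at the price of delaying all the others. Honor\'e, Simon and
Suter~\cite{HSS} added a penalty for U-turns and gave an exact algorithm, \DP,
which runs in time $O(\nreq^3\cdot n)$ for $n$ requests on $\nreq$ distinct files.
As it was too slow on their larger instances, they also proposed heuristics. The
most accurate one in their experiments, \simpledp, forbids nested detours. They
proved that its approximation ratio lies in $[5/3,3]$ and conjectured the value
$5/3$. Their conclusion asks both for this ratio and for faster exact algorithms.

In this paper, we study how far these two results can be improved. Our main
contribution is a reduction from $k$-Clique to \ltsp. It maps a graph with $\nu$
vertices to an instance with $\nreq^3\cdot n=O(\nu^{k+13})$, for arbitrarily large
constants $k$. Running \DP on this instance is thus nearly as efficient as
searching for the clique by brute force. Under the combinatorial $k$-Clique
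hypothesis, it follows that no combinatorial algorithm solves \ltsp in time
$O(\nreq^{3-\varepsilon}\cdot n)$. Nor does one run in time
$\nreq^{O(1)}\cdot n^{1-\varepsilon}$ when multiplicities are given in binary. Our
instances have a positive U-turn penalty and satisfy $n\geq\nreq^{40}$, so we make
no claim about the special cases without penalty or with one request per file.

The difficulty is that a tape offers little room for gadgets. A file only has a
size and a number of requests, and the cost of a schedule is bilinear in these
numbers. We store most of the clique in the digits of the number of requests that
the head has skipped. Nested detours save and restore this number as a stack
would, and the point where two consecutive detours meet acts as a second, smaller
register.

We add two shorter results. First, \DP can be evaluated with min-plus matrix
products. The algorithm of Alman and Vassilevska Williams~\cite{AV26} then solves
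\ltsp with $O(\nreq^{2.998}\cdot n)$ arithmetic operations in expectation, so the
cubic lower bound cannot be extended to all algorithms. Second, the approximation
ratio of \simpledp is exactly $3$, and seven requested files already refute the
conjecture.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model}
presents the model and the hypothesis. Section~\ref{sec:bounds} contains the
constructions and their proofs. Section~\ref{sec:conclusion} lists the cases that
they leave open.

\section{Related work}
\label{sec:related}

The closest work is~\cite{HSS}, whose model we adopt. Before it, Cardonha and
Villa Real~\cite{CV16,CV18} obtained $3$-approximations in the absence of
penalties and proved that the variant with release times is NP-complete.
Independently of~\cite{HSS}, Cardonha, Cire and Villa Real~\cite{CCV} found a
quartic dynamic program for one request per file and no penalty. They also derived
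an approximation scheme for weighted files. The Traveling Repairperson Problem on
a line, where requests are points, can be solved in quadratic time~\cite{Afrati}.
We know of no earlier result explaining the cubic factor in the complexity of \DP.

Lower bounds from $k$-Clique for dynamic programs on intervals were developed by
Abboud, Backurs and Vassilevska Williams~\cite{ABV}, for context-free parsing and
RNA folding. We borrow from them the idea that the two ends of an interval and its
splitting point each select a group of vertices. Their gadgets compare groups by
matching symbols, which has no counterpart on a tape. We also have to account for
the additional factor $n$ without losing a power of $\nreq$. Two other ingredients
of our proof are classical. One is to pack vertices into the digits of an integer
without carries, as in~\cite{ALW}. The other is to obtain the square of a sum from
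products with its partial sums, as in the hardness of half-product
minimization~\cite{BB}.

In the other direction, Valiant~\cite{Valiant} accelerated parsing by matrix
multiplication, and his method is known to extend to min-plus
recurrences~\cite{ZTZ}. Alman and Vassilevska Williams~\cite{AV26} recently gave a
truly subcubic algorithm for the min-plus product, thereby refuting the APSP and
weighted clique hypotheses. Their algorithm is algebraic. Fast matrix
multiplication has long been known to help for $k$-Clique as well~\cite{NP},
whereas the known combinatorial algorithms only save subpolynomial factors,
see~\cite{CLW}.

\section{Model and Problem Descriptions}
\label{sec:model}

A tape of length $m$ is divided into files of positive integer sizes. File $f$
extends from position $\ell(f)$ to position $r(f)$ and carries $x(f)$ requests.
There are $n$ requests in total, on $\nreq$ distinct files. The head starts at
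position $m$, moves at unit speed, and loses $U$ time units at each U-turn, where
$U$ is part of the input. The requests on $f$ are served once the head has crossed
$f$ from $\ell(f)$ to $r(f)$. The cost of a schedule is the sum of the $n$ service
times, and \ltsp asks for a schedule of minimum cost.

The requests can be given as a list, as in~\cite{HSS}, or in \emph{compact form},
by the numbers $x(f)$. Our lower bound holds for both. It is stated for the word
RAM and relies on the following standard assumption, see~\cite{ABV}.

\begin{hypothesis}[Combinatorial $k$-Clique]
\label{hyp}
For every $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm decides in time
$O(\nu^{k-\varepsilon})$ whether a graph with $\nu$ vertices contains a clique of
size $k$.
\end{hypothesis}

As usual, the word \emph{combinatorial} is informal. It excludes fast matrix
multiplication and similar algebraic methods, and it covers all the algorithms
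of~\cite{HSS}. The reduction itself (Theorem~\ref{thm:main}) is an unconditional
statement, and only uses table lookups and elementary arithmetic.

\section{Lower bounds}
\label{sec:bounds}

We first rewrite the cost of a schedule and recall the two algorithms under study.
We then describe the reduction and prove it correct. The last two subsections,
which are independent of the reduction, treat the algebraic speed-up and \simpledp.

\subsection{Preliminaries}

The \emph{depth} of a position is its distance to the right end of the tape. File
$f$ thus occupies the depths from $\near(f)=m-r(f)$ to $\far(f)=m-\ell(f)$. Objects
on the tape are always listed by increasing depth.

A \emph{detour} is an interval $D=[\near(D),\far(D)]$, of length $|D|$, from the
near end of a requested file to the far end of a requested file. On first reaching
$\far(D)$, the head turns, moves to $\near(D)$, and turns again. A schedule can be
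specified by a sequence of detours with strictly increasing far ends, the last of
which contains all the requested files. Each file is then read by the first detour
that contains it.

\begin{lemma}[{\cite[Lemma 1]{HSS}}]
\label{lem:laminar}
Some optimal schedule is such a sequence of detours, in which any two detours are
nested or have no file in common.
\end{lemma}

Define the \emph{date} of a detour by
\[
t(D)=\far(D)+\sum_{E\text{ before }D}(|E|+U).
\]
Each earlier detour $E$ delays the head by $2|E|+2U$. Hence a file $f$ read by $D$
has service time
\begin{equation}
\label{eq:service}
2\,t(D)+U-\near(f).
\end{equation}
Let $X(D)$ be the number of requests served by $D$. Let $W^-(D)$ and $W^+(D)$ be the
numbers of requests pending just before and just after $D$. By~\eqref{eq:service},
minimizing the cost amounts to minimizing the \emph{reduced cost}
\begin{equation}
\label{eq:C}
C=\sum_D X(D)\,t(D)=\sum_D\Big(\far(D)\,W^-(D)-(\near(D)-U)\,W^+(D)\Big).
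\end{equation}
It also amounts to minimizing $\sum_f x(f)\lag(f)$, where
$\lag(f)=t(D)-\near(f)\geq0$ for the detour $D$ that reads $f$. The lag of $f$ is the
distance traveled in the reading direction until $f$ is served, plus $U$ for each
earlier detour.

\subsection{Existing algorithms}

Number the requested files from left to right, and let $n_\ell(i)$ be the number of
requests on the left of file $i$. The algorithm \DP fills a table $T[i,j,\nskip]$,
for $i\le j$ and $0\le\nskip<n$, whose last index counts skipped requests. The cells
with $i=j$ are explicit. For $i<j$,
\begin{equation}
\label{eq:DP}
\begin{split}
T[i,j,\nskip]=\min\Big\{\mathit{skip}(i,j,\nskip),\ \min_{i<c\le j}\big(&T[i,c-1,\nskip]+T[c,j,\nskip]\\
&+2(r(j)-r(c-1))(\nskip+n_\ell(i))\\
&+2U(\nskip+n_\ell(c))\big)\Big\},
\end{split}
\end{equation}
where $\mathit{skip}(i,j,\nskip)$ is computed in constant time from one cell with a
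larger last index. The optimal cost is $T[1,\nreq,0]$ plus an explicit
term~\cite[Theorem 1]{HSS}.

The heuristic \simpledp returns the best schedule whose detours, except for the last
one, pairwise have no file in common. It runs in time $O(\nreq^2\cdot n)$, and its
cost is at most three times the optimum for every $U$~\cite[Lemma 2]{HSS}.

\subsection{Reduction}

Fix integers $q\ge1$ and $d\ge40(q+2)$, and let $k=d+3q$. Let $G$ be a simple graph
on $\{1,\dots,\nu\}$, and set
\[
b=32\nu,\qquad R=b^{q+2},\qquad P=b^{d+7}\ge R^{40}.
\]
Asymptotic notation refers to $\nu\to\infty$, with constants that depend on $q$ and
$d$. We assume that $\nu$ is large enough, adding isolated vertices if needed.

The reduction goes through an intermediate object that we call a program. We define
it, show how to write it on a tape, and then give the program associated with $G$.

\subsubsection{Programs}

A \emph{program} is a rooted ordered tree in which some leaves are \emph{marked} and
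some pairs of consecutive sibling nodes are separated by a \emph{zone}. We list a zone
among the children of the common parent, but do not call it a node. The shape of our
tree will depend only on $q$ and $d$. Intuitively, a node is a detour, and a zone is a
region in which two consecutive detours may choose their common boundary.

Two zones are \emph{linked} if they lie just before and just after the same node. A
zone $z$ has an integer \emph{stride} $H_z$, an integer \emph{shift} $\gamma_z$, and a
nonempty set $\Lambda_z$ of integer \emph{labels}. It is of one of two kinds.
\begin{itemize}
\item An \emph{ordinary} zone has $H_z\in\{R,R^6,R^{11}\}$, $|\gamma_z|\le H_z/R^2$
and $\Lambda_z\subseteq[-R,R]$.
\item An \emph{isolated} zone has $0<|\gamma_z|\le b^{d+1}$, $H_z=b^4|\gamma_z|$ and
$\Lambda_z\subseteq[-b,b]$. It lies between two unmarked leaves, it is linked to no
zone, and its parent is not immediately followed by a zone.
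\end{itemize}

An \emph{assignment} $\mathbf p$ selects a label $p_z\in\Lambda_z$ in each zone. It
gives a \emph{counter} $K$ to every node and zone, as follows. The root has counter
$0$. The children of a node $v$ are scanned in order, with a current value initially
equal to $K(v)$.
\begin{itemize}
\item A zone $z$ receives the current value, which then increases by $\gamma_zp_z$.
\item The node just after a zone $z$ receives $K(z)-H_zp_z$. Any other node receives
the current value. Nodes leave the current value unchanged.
\end{itemize}
Let $\Delta(v)$ be the sum of $\gamma_zp_z$ over the zones that are children of $v$.
For a zone $z$, write $\Delta_z=\Delta(v)$, where $v$ is the node just before $z$. The
\emph{value} of the assignment is
\begin{equation}
\label{eq:F}
F(\mathbf p)=\sum_z\tau_z(p_z)-\sum_{(z,z')\text{ linked}}J_{z,z'}\,p_zp_{z'}
+\sum_z\sigma_z\,p_z\Delta_z+R^{-2}\sum_{v\text{ marked}}K(v)^2,
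\end{equation}
where each linked pair appears once, with $z$ before $z'$. The coefficients $J_{z,z'}$
and $\sigma_z$ are imposed by the tape and are defined in~\eqref{eq:coeff} below. They
do not depend on the \emph{tables} $\tau_z:\Lambda_z\to\mathbb Q$. We are free to choose
these tables, provided that $|\tau_z|\le R^{20}$ on ordinary zones and $\tau_z=0$ on
isolated zones.

\subsubsection{From a program to a tape}

We build the tape in three steps, allowing rational sizes for now.

\paragraph{The skeleton.}
Each node owns two files, its \emph{anchors}. For the $i$-th node in post-order, the far
anchor has number $2i-1$ and the near anchor has number $2i$. Let $M$ be the number of
anchors and $L=3M^2$. Anchor $j$ has size $L^jP$ and carries $L^{M-j}P$ requests. The
penalty is $U=P$.

The \emph{span} of a node consists of its near anchor, the spans of its children, and
its far anchor, laid out contiguously in this order. The span of the root is the whole
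tape. The \emph{reference schedule} has one detour $D_v$ per node $v$, equal to its span.
These detours occur in post-order and read the anchors in the order $1,\dots,M$.

\paragraph{The base tape.}
For each zone $z$, lying between nodes $v$ and $v'$ with parent $v^+$, insert between the
spans of $v$ and $v'$ a file of size $H_z/b$ with $H_z/b^2$ requests. The spans of the
ancestors grow accordingly. On the resulting tape, let $\xi_z$ be the near end of this
file, let $C_0$ be the reduced cost of the reference schedule, and define from this
schedule
\begin{align*}
A_z&=W^-(D_v)-W^+(D_{v'}), & \alpha_z&=t(D_{v'})-t(D_v),\\
B_z&=W^+(D_{v'}), & \beta_z&=t(D_{v^+})-t(D_{v'}).
\end{align*}
For a node $w$, let $\kappa_{z,w}\in\{0,\gamma_z,-H_z\}$ be the coefficient of $p_z$ in the
linear form $K(w)$. Set
\begin{equation}
\label{eq:coeff}
\begin{gathered}
\theta_z=-2R^{-2}\sum_{w\text{ marked}}\kappa_{z,w},\qquad
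\sigma_z=\frac{\alpha_zH_z-\beta_z\gamma_z+B_z\theta_z}{A_z},\\
J_{z,z'}=\sigma_{z'}(H_z+\gamma_z)-(\sigma_z+\theta_z)H_{z'}.
\end{gathered}
\end{equation}

\paragraph{The final tape.}
For $p\in\Lambda_z$, let
\begin{equation}
\label{eq:y}
\begin{gathered}
\hat\tau_z(p)=\tau_z(p)+\Big((\sigma_z+\theta_z)\gamma_z+R^{-2}\sum_{w\text{ marked}}\kappa_{z,w}^2\Big)p^2,\\
y_z(p)=\sigma_zp+\frac{\hat\tau_z(p)}{A_z-\gamma_zp}\quad\text{rounded down to a multiple of }P^{-2}.
\end{gathered}
\end{equation}
We now cut anew the part of the base tape formed by the far anchor of $v$, the inserted
file and the near anchor of $v'$.
\begin{itemize}
\item Each label $p$ has a file called its \emph{separator}. It starts at depth
$\xi_z+y_z(p)$, has size $H_z/b+\theta_zp$, and carries $H_z/b^2+\gamma_zp$ requests.
\item The space between the separators of consecutive labels $p<p'$ is a single file,
called a \emph{filler}. It carries $H_z(p'-p)-(H_z/b^2+\gamma_zp)$ requests.
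\item The far anchor of $v$ now ends at the first separator, and its number of requests
changes by $H_z\min\Lambda_z$. The near anchor of $v'$ now starts after the last
separator, and its number of requests changes by $-(H_z+\gamma_z)\max\Lambda_z$.
\end{itemize}
This preserves the total size and the total number of requests.

An assignment $\mathbf p$ defines a schedule $S(\mathbf p)$, with one detour per node. In each
zone $z$, the far end of $D_v$ and the near end of $D_{v'}$ are placed on the two sides of
the separator of $p_z$, which is left to $D_{v^+}$. All other endpoints are those of the
reference schedule. Compared with the reference schedule on the base tape, zone $z$ thus
causes the following changes, where $p=p_z$:
\begin{equation}
\label{eq:changes}
\begin{array}{ccccc}
\far(D_v)&\near(D_{v'})&X(D_v)&X(D_{v'})&X(D_{v^+})\\[2pt]
+\,y_z(p)&+\,y_z(p)+\theta_zp&+\,H_zp&-\,(H_z+\gamma_z)p&+\,\gamma_zp.
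\end{array}
\end{equation}
The slope $\sigma_z$ is chosen so that these changes cancel at first order. Their
second-order effect will give~\eqref{eq:F}.

\subsubsection{From a graph to a program}

Counters are read in base $b$, with signed digits. Let $h=6(q+2)$, so that $b^h=R^6$. Digits
$h$ and $h+1$ are reserved for tests. The other digits are indexed by
$I=\{0,\dots,d+1\}\setminus\{h,h+1\}$, and among them we distinguish the block
$Q=\{h+2,\dots,h+q+1\}$. For $a\in\mathbb Z^Q$, we write
\[
\enc a=\sum_{i\in Q}a_ib^{i-h},
\]
which is a multiple of $b^2$, and we set $a_i=0$ for $i\notin Q$. Let
$\Sigma=\{-4\nu,\dots,4\nu\}$.

\paragraph{Ordinary zones.}
A \emph{plain} zone has the labels $\enc a$ for $a\in\{-\nu,\dots,\nu\}^Q$. It is called
\emph{light}, \emph{medium} or \emph{heavy} when its stride is $R$, $R^6$ or $R^{11}$. For
$i,j\in I$, an \emph{$(i,j)$-probe} is a zone of stride $R^6$ with the labels $\enc a+s+bs'$,
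for $a$ as above and $s,s'\in\Sigma$. A label determines $a$, $s$ and $s'$. We call $a$ the
\emph{register} of the zone. We say that the probe \emph{reports} the value $s+a_i$ for digit
$i$ and the value $s'+a_j$ for digit $j$. Shifts are zero and leaves are unmarked unless
stated otherwise.

\paragraph{The tree.}
We use the following lists of siblings.
\begin{itemize}
\item $\Choice(\gamma,\Lambda)$ is a leaf, an isolated zone with shift $\gamma$ and labels
$\Lambda$, and a leaf.
\item For $i\in I$ and $l\in\{h,h+1\}$, $\Test(i,l)$ is a single node. Its children are
$\Choice(b^e,\Sigma)$ for each $e\in\{0,\dots,d+1\}\setminus\{i,l\}$, then
$\Choice(b^i-b^l,\Sigma)$, then a marked leaf.
\item A \emph{run} starts with a heavy zone. For each $(i,j)\in I^2$, it continues with a leaf,
an $(i,j)$-probe, a node with the two children $\Test(i,h)$ and $\Test(j,h+1)$, and a heavy zone.
\item $\Push$ is a leaf followed by a medium zone.
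\item For a list $\mathcal L$ that starts and ends with a run, $\Call(\mathcal L)$ is a node, a
light zone, and a leaf. The children of the first node are a leaf, $\mathcal L$, and a leaf. The
last zone of $\mathcal L$ is given the shift $-R^9$.
\end{itemize}
Take eight runs $\run_1,\dots,\run_8$, give the shift $R^6$ to the first zone of $\run_1$, and let
\[
\mathcal L_0=\run_1,\ \Push,\ \Call(\run_2),\ \run_3,\ \Push,\ \Call(\run_4),\ \run_5,\ \Push,\ \Call(\run_6),\ \run_7 .
\]
The children of the root are $\Choice(b^i,\{1,\dots,\nu\})$ for each $i\in I$, then
$\Call(\mathcal L_0)$, then $\run_8$, then a leaf.

\paragraph{The digits of a run.}
Consider any assignment. The initial choices select a tuple $\bu_0$ of $d-q$ vertices, indexed by
$I\setminus Q$, and a tuple $\bu_1$ of $q$ vertices, indexed by $Q$. All the probes of a run
receive the same counter $\sum_{i\in I}K_ib^i$, whose digits outside $Q$ are $\bu_0$. Its digits
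in $Q$ are:
\begin{itemize}
\item $\bu_1$ for $\run_8$;
\item $\bu_2:=\bu_1+a$ for $\run_1,\run_3,\run_5,\run_7$, where $a$ is the register of the first
zone of $\run_1$;
\item $\bu_2-a$ for $\run_2,\run_4,\run_6$, where $a$ is the register of the medium zone just
before the call.
\end{itemize}
In particular, $|K_i|\le3\nu$. The tables will force the zones of a run to share one register, and
the probes to report true digits. Table~\ref{tab:runs} shows the intended behavior, in which each
of the six pairs among four tuples $\bu_1,\dots,\bu_4$ is compared in some run.

\begin{table}[ht]
\centering
\begin{tabular}{cccl}
\toprule
Run & Digits in $Q$ & Register & Purpose\\
\midrule
$\run_1$ & $\bu_2$ & $\bu_2-\bu_1$ & $\bu_0,\bu_1,\bu_2$ form a clique\\
$\run_2$ & $\bu_1$ & $\bu_3$ & $\bu_0,\bu_1,\bu_3$ form a clique\\
$\run_3$ & $\bu_2$ & $\bu_3$ & $\bu_0,\bu_2,\bu_3$ form a clique\\
$\run_4$ & $\bu_2-\bu_3$ & $\bu_2-\bu_3$ & copy the digits to the register\\
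$\run_5$ & $\bu_2$ & $\bu_2-\bu_3$ & pass the register to the next call\\
$\run_6$ & $\bu_3$ & $\bu_4$ & $\bu_0,\bu_3,\bu_4$ form a clique\\
$\run_7$ & $\bu_2$ & $\bu_4$ & $\bu_0,\bu_2,\bu_4$ form a clique\\
$\run_8$ & $\bu_1$ & $\bu_4$ & $\bu_0,\bu_1,\bu_4$ form a clique\\
\bottomrule
\end{tabular}
\caption{Intended content of the eight runs.}
\label{tab:runs}
\end{table}

\paragraph{The tables.}
In this program, $\Delta_z$ can be nonzero only when $z$ is light. The second and third sums
of~\eqref{eq:F} therefore consist of two groups of terms.

The \emph{ties} are terms of the form $-Jp_zp_{z'}$. They come from all the links except the three
between a medium and a light zone. In addition, each of the four calls gives a tie between its
light zone $z$ and the last zone $z'$ of its list, with $J=\sigma_zR^9$.

There remains one \emph{parasitic} term per call. Let $z$ be the light zone of the call. Let
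$K^{\mathrm{in}}$ and $K^{\mathrm{out}}$ be the digits in $Q$ of the last run of its list and of the run
following the call. The parasitic term equals
\begin{equation}
\label{eq:parasite}
\mu\,\enc{K^{\mathrm{in}}-K^{\mathrm{out}}}\,p_z .
\end{equation}
For the three inner calls, it comes from the link with the medium zone $z''$, and $\mu=J_{z'',z}$.
For $\Call(\mathcal L_0)$, it comes from the shift of the first zone of $\run_1$, and $\mu=\sigma_zR^6$.

Starting from zero tables, we add three kinds of entries.
\begin{enumerate}
\item \emph{Squares.} For each tie $-Jp_zp_{z'}$, and in each of its two zones, add
$\frac J2(p^2-\zeta^2)$ to the label $p=\enc a+\zeta$. Here $\zeta=s+bs'$ in a probe and $\zeta=0$ in a
plain zone.
\item \emph{Corrections.} For each call and each $i\in Q$, add $\mu\,b^{i-h}(s+a_i)\enc a$ in the
$(i,i)$-probe of the run following the call. Subtract the same expression in the $(i,i)$-probe of the
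last run of its list.
\item \emph{Clauses.} We impose the following conditions on the digits $K_i$ and the register $a$ of a
run.
\begin{itemize}
\item In $\run_1$, the numbers $(K_i)_{i\in I}$ and $(K_i-a_i)_{i\in Q}$ are $d+q$ pairwise adjacent
vertices.
\item In $\run_2,\run_3,\run_6,\run_7,\run_8$, the numbers $(K_i)_{i\in I}$ and $(a_i)_{i\in Q}$ are $d+q$
pairwise adjacent vertices.
\item In $\run_4$, we have $a_i=K_i$ for all $i\in Q$.
\end{itemize}
Each condition is a conjunction of $O(1)$ clauses involving $a$ and at most two digits. Assign each
clause to a probe of the run that reports these digits. Add $1$ to the labels whose register and
reported values falsify the clause.
\end{enumerate}

\subsection{Proof of the reduction}

The first three lemmas hold for any program of fixed shape whose tables obey the bounds stated
after~\eqref{eq:F}. We begin with estimates, which show in particular that the final tape is well
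defined.

\begin{lemma}
\label{lem:estimates}
For each zone $z$, the ratio $\alpha_z/A_z$ tends to a constant $\rho_z>0$, and the following hold.
\begin{enumerate}
\item[(a)] $\rho_zB_z\le\beta_z-\Omega(P)$.
\item[(b)] $\sigma_z=(\rho_z+o(1))H_z$. For linked zones, $J_{z,z'}$ is positive and of order
$\Theta(H_zH_{z'})$.
\item[(c)] A separator has size $(1+o(1))H_z/b$ and $(1+o(1))H_z/b^2$ requests. The filler between labels
$p<p'$ has size $(\rho_z+o(1))H_z(p'-p)$ and $(1+o(1))H_z(p'-p)$ requests.
\item[(d)] The files of a zone have total size $o(P)$ and carry $o(P)$ requests. The size and the number of
requests of each anchor are within $o(P)$ of those in the skeleton.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $z$ when possible. Since $R\geq b^3$ and $\theta=O(H/R^2)$, both kinds of zones satisfy,
for every label $p$,
\begin{equation}
\label{eq:small}
H\le P/b^2,\qquad |Hp|\le P/b,\qquad |\gamma|p^2\le H,\qquad
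|\gamma|,\,|\theta|,\,|\gamma p|,\,|\theta p|=O(H/b^3).
\end{equation}
Hence $A,B,\alpha,\beta$ are within $o(P)$ of their values on the skeleton, which are positive constants
times $P$. This defines $\rho_z$.

Consider the reference schedule on the skeleton. Until anchor $j$ is served, the head starts at most $M/2$
detours and only crosses anchors $1,\dots,j$ in the reading direction. These anchors have total size at most
$2L^jP$, so
\begin{equation}
\label{eq:lag}
\lag(\text{anchor }j)\le\tfrac M2(2L^j+1)P\le2ML^jP<L^{j+1}P .
\end{equation}
Let $z$ lie between $v$ and $v'$, and let $j$ be the near anchor of $v'$. On the skeleton, this anchor starts at
$\far(D_v)\le t(D_v)$, so $\alpha_z$ is at most its lag. On the other hand, $\beta_z$ is at least the size of the
far anchor of the parent, hence at least $L^{j+1}P$. Thus $\alpha_z<\beta_z$. Each anchor carries more requests
than all the later ones together, so $A_z>B_z$. These two inequalities give (a).

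Suppose that a zone $z'$ lies between $v'$ and a node $v''$. On the skeleton, $\alpha_{z'}$ is at least the length
of the span of $v''$, so $\alpha_{z'}\ge L^{j+1}P>\alpha_z$. Moreover $A_{z'}<A_z$, because $A_z$ counts the near
anchor of $v$ while $A_{z'}$ only counts later anchors. Therefore $\rho_{z'}>\rho_z$. By~\eqref{eq:coeff}
and~\eqref{eq:small}, we have $\sigma_z=(\rho_z+o(1))H_z$ and $J_{z,z'}=(\rho_{z'}-\rho_z+o(1))H_zH_{z'}$, which
proves (b).

Finally, \eqref{eq:small} and $|p|\le R$ give
\begin{equation}
\label{eq:tauhat}
|\hat\tau_z(p)|=O(R^{20}+H_z^2).
\end{equation}
As $A-\gamma p=\Theta(P)$, we get $y_z(p)=\sigma p+o(H)$, uniformly in $p$. Statements (c) and (d) now follow
from~\eqref{eq:small}.
\end{proof}

The numbers of requests are integers because $b^2$ divides every stride. Note also that (b) does not involve the
tables. For the program of $G$, it shows that every tie has a coefficient $J$ between $\Omega(R^{10})$ and
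$O(R^{17})$, and that $\mu=O(R^7)$ in~\eqref{eq:parasite}. The tables of this program are thus $O(R^{19})$, which
is within the required bound.

Next, we show that the head has no better option than to follow the tree.

\begin{lemma}
\label{lem:structure}
On the final tape, $S(\mathbf p)$ is optimal for some assignment $\mathbf p$.
\end{lemma}

\begin{proof}
Let $S$ be an optimal schedule given by Lemma~\ref{lem:laminar}. Let $\Phi$ be the value of $\sum_fx(f)\lag(f)$ for
the reference schedule on the skeleton. By~\eqref{eq:lag}, $\Phi\le2M^2L^MP^2$. By Lemma~\ref{lem:estimates}(d), every
$S(\mathbf p)$ achieves $\Phi+o(P^2)$, so $S$ satisfies
\begin{equation}
\label{eq:budget}
\sum_fx(f)\lag(f)\le\Phi+o(P^2).
\end{equation}

\emph{The anchors are read in order.} If some anchor $j'>j$ is read before anchor $j$, then the lag of $j$ is at least
the size of $j'$. Anchor $j$ alone then contributes at least $(1-o(1))L^{M+1}P^2=(3-o(1))M^2L^MP^2$, which
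contradicts~\eqref{eq:budget}.

\emph{There is one detour per node.} Let $D_v$ be the detour of $S$ that reads the near anchor of $v$. The far anchor of
$v$ is read earlier and far ends increase, so $D_v$ contains both anchors of $v$. Let $w$ come after $v$ in post-order.
The far anchor of $w$ is deeper than the near anchor of $v$ and is read later, so it is read by a detour strictly after
$D_v$. The detours $D_v$ are therefore distinct, and each precedes the reading of both anchors of every later node.
Consequently, the lag of each anchor is at least its reference value on the skeleton, minus $o(P)$.

The detour of the root is the last one. Suppose that $S$ has an additional detour, or that some $D_v$ contains an anchor
outside the span of $v$. As $U=P$ and all anchors are longer than $P$, our lower bound on the lag of anchor $M$ increases
by at least $P$. This anchor has $P$ requests, which again contradicts~\eqref{eq:budget}. So the $D_v$ are the only
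detours, and $D_v$ can extend beyond the anchors of $v$ only into the adjacent zones.

\emph{Each zone is cut at a separator.} Let $z$ lie between $v$ and $v'$, with parent $v^+$. The detours $D_v$ and $D_{v'}$
are not nested, so they cover a prefix and a suffix of the zone with no common file. The files in between, which we call
uncovered, are read by $D_{v^+}$.

Suppose that a filler is uncovered, and let $f$ be the deepest such filler. Extend $D_{v'}$ to $\near(f)$. This adds $f$ and
at most one separator, hence a length $(\rho_z+o(1))x(f)$ by Lemma~\ref{lem:estimates}(c). The dates of the $B_z+o(P)$
requests served later increase by this length, and the date of $f$ decreases by $\beta_z+o(P)$. The reduced cost thus
changes by at most $x(f)(\rho_zB_z-\beta_z+o(P))$. This is negative by Lemma~\ref{lem:estimates}(a), a contradiction.

Suppose now that no file is uncovered. From the far anchor of $v$ to the near anchor of $v'$, every second file is a
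separator. So a separator is either the deepest file of $D_v$ or the least deep file of $D_{v'}$. Remove it from that
detour. The date of its $O(H_z/b^2)$ requests increases by $O(P)$, and no other date increases. The date of the $P$ requests
on anchor $M$ decreases by $(1+o(1))H_z/b$. This is again a strict improvement.

The uncovered files are consecutive, so they consist of exactly one separator. Its label defines $p_z$, and
$S=S(\mathbf p)$.
\end{proof}

We now compute the cost of these schedules.

\begin{lemma}
\label{lem:cost}
For every assignment $\mathbf p$, the reduced cost of $S(\mathbf p)$ is $C_0+F(\mathbf p)+O(R^{-3})$.
\end{lemma}

\begin{proof}
We denote by $\delta$ the difference between a quantity in $S(\mathbf p)$ and the same quantity in the reference schedule on
the base tape. We first claim that, for every node $w$,
\[
\delta W^-(D_w)=K(w)+\Delta(w).
\]
Indeed, $W^-(D_w)$ is the sum of $X(D)$ over $D_w$ and the later detours. Let $z$ lie between $v$ and $v'$, with parent $v^+$.
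By~\eqref{eq:changes}, its contribution to $\delta W^-(D_w)$ is $-H_zp_z$ if $w$ is in the subtree of $v'$. It is $\gamma_zp_z$
if $w$ is in the subtree of a later sibling of $v'$, or if $w=v^+$. It is zero otherwise. The case $w=v^+$ gives $\Delta(w)$,
and the other cases give $K(w)$.

Keep this notation, and let $z^-$ and $z^+$ be the zones just before $v$ and just after $v'$. Terms that refer to a missing
zone are zero. The claim, the identity $W^+=W^--X$ and~\eqref{eq:changes} yield
\begin{align*}
\delta W^-(D_v)&=K(z)-(H_{z^-}+\gamma_{z^-})p_{z^-}+\Delta_z,\\
\delta W^+(D_{v'})&=K(z)+\gamma_zp_z-H_{z^+}p_{z^+}.
\end{align*}

We apply the changes~\eqref{eq:changes} in two stages. First, we change the numbers $X(D)$ and keep the endpoints fixed. By the
first form of~\eqref{eq:C}, this adds $\sum_z(\beta_z\gamma_z-\alpha_zH_z)p_z$. Then we move the endpoints. By the second form
of~\eqref{eq:C}, and writing $y_z=y_z(p_z)$, this adds
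\[
\sum_z\Big(y_z\,W^-(D_v)-(y_z+\theta_zp_z)\,W^+(D_{v'})\Big),
\]
where the numbers of pending requests are those of $S(\mathbf p)$. Let
\[
E_z=\Delta_z-(H_{z^-}+\gamma_{z^-})p_{z^-}+H_{z^+}p_{z^+}.
\]
Summing both stages and using the definition of $\sigma_z$, we obtain the exact identity
\[
\delta C=\sum_z\Big((A_z-\gamma_zp_z+E_z)\,y_z-A_z\sigma_zp_z+\theta_zp_z\big(H_{z^+}p_{z^+}-\gamma_zp_z-K(z)\big)\Big).
\]

Substitute~\eqref{eq:y}. The rounding contributes $O(1/P)$. The term $E_z\hat\tau_z(p_z)/(A_z-\gamma_zp_z)$ vanishes for an isolated
zone, where $E_z=0$. For an ordinary zone, $E_z$ only involves ordinary zones and is thus $O(R^{12})$. By~\eqref{eq:tauhat}, the term is
then $O(R^{34}/P)$. Since $P\ge R^{40}$,
\begin{equation}
\label{eq:deltaC}
\begin{split}
\delta C={}&\sum_z\big(\hat\tau_z(p_z)-(\sigma_z+\theta_z)\gamma_zp_z^2\big)
+\sum_zp_z\big(\sigma_zE_z+\theta_zH_{z^+}p_{z^+}\big)\\
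&-\sum_z\theta_zp_zK(z)+O(R^{-3}).
\end{split}
\end{equation}
By the definition of $J_{z,z'}$, the second sum equals $\sum_z\sigma_zp_z\Delta_z-\sum J_{z,z'}p_zp_{z'}$.

For the third sum, fix a marked leaf $w$ and order the terms of $K(w)=\sum_z\kappa_{z,w}p_z$ by the depth of their zones. When
$\kappa_{z,w}\ne0$, the terms before that of $z$ add up to $K(z)$, by the definition of the counters. Expanding the square gives
\[
K(w)^2=\sum_z\big(2\kappa_{z,w}p_zK(z)+\kappa_{z,w}^2p_z^2\big).
\]
By the definition of $\theta_z$, it follows that
\[
-\sum_z\theta_zp_zK(z)=R^{-2}\sum_{w\text{ marked}}K(w)^2-R^{-2}\sum_z\sum_{w\text{ marked}}\kappa_{z,w}^2p_z^2 .
\]
The terms in $p_z^2$ now cancel with $\hat\tau_z-\tau_z$, and~\eqref{eq:deltaC} becomes $\delta C=F(\mathbf p)+O(R^{-3})$.
\end{proof}

It remains to analyze the program of $G$.

\begin{lemma}
\label{lem:clique}
If $G$ has a clique of size $k$, then some assignment has value $0$. Otherwise, every assignment has value at least $R^{-2}$.
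\end{lemma}

\begin{proof}
We split $F$ into four parts: the ties with their squares, the marked leaves, the parasitic terms with their corrections, and the
clauses. The clauses contribute a nonnegative integer. We examine the other three parts.

\emph{Ties.} Consider a tie between labels $\enc a+\zeta$ and $\enc{a'}+\zeta'$. One of the two zones is plain, so $\zeta\zeta'=0$ and
$|\zeta-\zeta'|\le4\nu(b+1)\le b^2/4$. With $g=\enc{a-a'}$, the tie and its squares add up to
\[
\tfrac J2\big((g+\zeta-\zeta')^2-(\zeta-\zeta')^2\big)=\tfrac J2\,g\,\big(g+2(\zeta-\zeta')\big).
\]
This is zero if $a=a'$. Otherwise $|g|\ge b^2$, and the sum is at least $Jg^2/4=\Omega(R^{10})$.

\emph{Marked leaves.} Consider an $(i,j)$-probe with label $\enc a+s+bs'$, in a run with digits $(K_e)_{e\in I}$. Its stride is $b^h$,
so its two checks receive the counter
\[
\sum_{e\in I}(K_e-a_e)b^e-s\,b^h-s'b^{h+1},
\]
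all of whose coefficients belong to $\Sigma$. The marked leaf of $\Test(i,h)$ then has a counter $\sum_{e=0}^{d+1}c_eb^e$ with
$|c_e|\le8\nu=b/4$. Whatever the labels in the check, we have
\[
c_i+c_h=K_i-(s+a_i).
\]
If the probe reports $K_i$ correctly, these labels can be chosen so that all the $c_e$ vanish. They influence no other term of $F$. If
the report is wrong, the largest $e$ with $c_e\ne0$ is at least $\min(i,h)$. The lower digits add up to at most $b^e/2$ in absolute value,
so the leaf contributes at least $R^{-2}b^{2e}/4$. As its counter is a nonzero integer, it also contributes at least $R^{-2}$. The same
holds for $\Test(j,h+1)$. Thus any wrong report costs at least $R^{-2}$, and a wrong report on a digit of $Q$ costs at least $R^{10}/4$.

\emph{Parasitic terms.} Since $\mu=O(R^7)$, each parasitic term and each correction is $O(R^9)$ in absolute value. Suppose that tied zones
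have equal registers and that the digits of $Q$ are reported correctly. The two runs that carry the corrections of a call then have the
register of its light zone $z$. These corrections add up to $\mu\enc{K^{\mathrm{out}}}p_z-\mu\enc{K^{\mathrm{in}}}p_z$, and they
cancel~\eqref{eq:parasite} exactly.

\medskip
Now let $F(\mathbf p)<R^{-2}$. Only the parasitic terms and the corrections can be negative, and they cannot offset a contribution of
$\Omega(R^{10})$. So tied zones have equal registers, the digits of $Q$ are reported correctly, and the corrections cancel the parasitic
terms. It follows that all the reports are correct and all the clauses hold.

The ties give a common register to each of the groups $\{\run_1\}$, $\{\run_2,\run_3\}$, $\{\run_4,\run_5\}$ and $\{\run_6,\run_7,\run_8\}$.
Each medium zone has the register of the run before it. The first group has register $\bu_2-\bu_1$, by the definition of $\bu_2$. Call
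$\bu_3$ and $\bu_4$ the registers of the second and fourth groups. The digits in $Q$ are then $\bu_1$ for $\run_2$ and $\bu_2-\bu_3$ for
$\run_4$. By the clauses of $\run_4$, the third group has register $\bu_2-\bu_3$, so the digits in $Q$ of $\run_6$ are $\bu_3$. The assignment
therefore follows Table~\ref{tab:runs}. Any two entries of $\bu_0,\dots,\bu_4$ are compared in some run, so these $(d-q)+4q=k$ entries form a
clique.

Conversely, split a clique of size $k$ into $\bu_0,\dots,\bu_4$. Choose the initial labels and the registers according to Table~\ref{tab:runs};
all the registers have entries in $[-\nu,\nu]$. Make every report correct, and bring the counter of every marked leaf to zero. All four parts of
$F$ vanish.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Fix integers $q\ge1$ and $d\ge40(q+2)$, and let $k=d+3q$. Given a graph $G$ with $\nu$ vertices, one can compute in time $O(\nu^{q+2})$ a threshold
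and an instance of \ltsp in compact form, with
\[
\nreq=O(\nu^{q+2})\qquad\text{and}\qquad n=\Theta(\nu^{d+7}),
\]
whose optimal cost is at most the threshold if and only if $G$ has a clique of size $k$. The file sizes and the penalty $U$ are positive integers
in $O(n^3)$.
\end{theorem}

\begin{proof}
Take the final tape of the program of $G$. It has $O(1)$ zones with $O(R)$ labels each, hence $O(R)$ files, and it carries $\Theta(P)$ requests. Each
file is computed with $O(1)$ adjacency queries and $O(1)$ operations on rationals of $O(\log\nu)$ bits.

By Lemmas~\ref{lem:structure}, \ref{lem:cost} and~\ref{lem:clique}, the minimum reduced cost is at most $C_0+O(R^{-3})$ if $G$ has a clique of size $k$.
Otherwise, it is at least $C_0+R^{-2}-O(R^{-3})$. The value $C_0+R^{-2}/2$ separates the two cases, and~\eqref{eq:service} converts it into a threshold on
the cost. All sizes are $O(P)$ and are multiples of $P^{-2}$. We conclude by multiplying the sizes, the penalty and the threshold by $P^2$.
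\end{proof}

\begin{corollary}
\label{cor:main}
Assume Hypothesis~\ref{hyp}, and let $e_1,e_2\ge0$ satisfy $e_1+\lambda e_2<3+\lambda$ for some $\lambda\ge40$. Then no combinatorial algorithm solves \ltsp
in time $O(\nreq^{e_1}\cdot n^{e_2})$, even on instances whose sizes and penalty are polynomial in $n$. In particular, for every $\varepsilon>0$, none runs
in time $O(\nreq^{3-\varepsilon}\cdot n)$ or $\nreq^{O(1)}\cdot n^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=\lceil\lambda(q+2)\rceil$, so that $k\ge(3+\lambda)q$. We build the instance, list its requests if the algorithm needs it,
and solve it. As powers of $\nu$, these steps have exponents $q+2$, $\lambda q+O(1)$ and $(e_1+\lambda e_2)q+O(1)$, where the $O(1)$ terms do not depend on $q$.
For $q$ large enough, all three are at most $k-1$, which contradicts Hypothesis~\ref{hyp}. The two special cases follow by taking $\lambda=40$ and $\lambda$ large,
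respectively.
\end{proof}

\subsection{A faster algebraic algorithm}

The min-plus product of two $N\times N$ matrices $Y$ and $Z$ has entries $\min_c(Y[i,c]+Z[c,j])$. By~\cite[Theorem 2]{AV26}, a Las Vegas algorithm computes it in
expected time $O(N^{2.998})$, using only additions, subtractions and comparisons on the entries. We check that the recurrence of \DP fits Valiant's
method~\cite{Valiant,ZTZ}, which we present in the manner of Okhotin~\cite{Okhotin}. This shows that the word ``combinatorial'' cannot be removed from
Corollary~\ref{cor:main}.

\begin{theorem}
\label{thm:fast}
A Las Vegas algorithm solves \ltsp with $O(\nreq^{2.998}\cdot n)$ arithmetic operations in expectation.
\end{theorem}

\begin{proof}
We fill the table by decreasing values of $\nskip$, so that the $\mathit{skip}$ terms are known when they are needed. Fix $\nskip$, and define for
$1\le i<j\le\nreq+1$
\begin{align*}
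Y[i,j]&=T[i,j-1,\nskip]-2r(j-1)(\nskip+n_\ell(i)),\\
Z[i,j]&=T[i,j-1,\nskip]+2U(\nskip+n_\ell(i)).
\end{align*}
By~\eqref{eq:DP}, $Y[i,j]$ is the minimum of a known value and of $\min_{i<c<j}(Y[i,c]+Z[c,j])$. Moreover, $Z[i,j]$ is obtained from $Y[i,j]$ in constant time. Pad
the index set to a power of two; the added cells do not influence the others.

Let $V<V'$ be two intervals of $N$ indices, where $N$ is a power of two. Suppose that the cells with both indices in $V$, or both in $V'$, are known. Suppose also that
the cells of $V\times V'$ already account for all the indices $c$ strictly between $V$ and $V'$. If $N=1$, the only cell of $V\times V'$ is known. Otherwise, split the
intervals into halves $V_1<V_2$ and $V_1'<V_2'$, and recursively complete
\[
V_2\times V_1',\qquad V_1\times V_1',\qquad V_2\times V_2',\qquad V_1\times V_2'
\]
in this order. Before each call, account for each half lying between its two intervals by one min-plus product, whose operands are known at that point. Four recursive
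calls and four products give an expected time $O(N^{2.998})$.

To fill all the cells, treat the two halves of the index set recursively and then apply this procedure to them. This takes $O(\nreq^{2.998})$ expected operations for each
of the $n$ values of $\nskip$. An optimal schedule is then traced back in $O(\nreq^2)$ operations.
\end{proof}

\subsection{Forbidding nested detours: the ratio of \simpledp}

The bound $5/3$ in~\cite{HSS} comes from an instance with two urgent files, one less urgent file, and a remote file that makes the last detour too late to be useful. We
keep the remote file and repeat the pattern. Disjoint detours must then tile the whole pattern, and we show that every tiling is expensive.

\begin{theorem}
\label{thm:simple}
Fix $U\ge0$ and $N\ge1$. The approximation ratio of \simpledp on instances with $2N+1$ requested files is at least $3-\frac4{N+1}$. Its approximation ratio over all
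instances is therefore exactly $3$, for every $U$.
\end{theorem}

\begin{proof}
Let $z$ be a large integer; asymptotics now refer to $z\to\infty$. For $i=1,\dots,N$, place a \emph{cold} file with $z^2$ requests at depths $[(i-1)z,\,iz-1]$, and a
\emph{hot} file with $z^3$ requests at depths $[iz-1,\,iz]$. The only other requested file lies at depths $[z^3,z^3+1]$ and has one request.

Consider the schedule that makes a detour on each of the first $N-1$ hot files, then the detour $[0,Nz]$, and finally reads the remote file. It serves the $i$-th hot file at
time $iz+O(1)$, the cold files at time $O(z)$, and the remote file at time $O(z^3)$. Hence
\[
\mathit{OPT}\le\tfrac{N(N+1)}2\,z^4+O(z^3).
\]

Now consider the schedule of \simpledp. If it leaves a hot or cold file to the last detour, its cost is at least $z^5$. Otherwise, its other detours tile $[0,Nz]$. A tile
$[a,a']$ is preceded by tiles of total length $a$, so its date is at least $a+a'$. Let $\varphi(\xi)$ be the date of the tile containing depth $\xi$. Then
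\[
\int_0^{Nz}\varphi(\xi)\,d\xi\ \ge\sum_{\text{tiles }[a,a']}(a'-a)(a'+a)=N^2z^2 .
\]
The function $\varphi$ is nondecreasing, and the $i$-th hot file is the deepest part of $[(i-1)z,iz]$. Its date is therefore at least the mean of $\varphi$ on this interval.
So the dates of the hot files add up to at least $N^2z$. By~\eqref{eq:service}, these files alone cost at least
\[
\Big(2N^2-\tfrac{N(N+1)}2\Big)z^4 .
\]
In both cases, the ratio to $\mathit{OPT}$ is at least $\frac{4N}{N+1}-1-o(1)=3-\frac4{N+1}-o(1)$. Letting $N$ grow gives the lower bound $3$, and the upper bound is
\cite[Lemma 2]{HSS}.
\end{proof}

The case $N=2$ gives the value $5/3$ of~\cite{HSS}. The case $N=3$ gives the ratio $2$ with seven requested files.

\section{Conclusion}
\label{sec:conclusion}

Under the combinatorial $k$-Clique hypothesis, neither exponent in the $O(\nreq^3\cdot n)$ running time of \DP can be lowered by a combinatorial algorithm, although fast min-plus
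products do lower the first one. Saving a factor $\nreq$ by forbidding nested detours costs a factor of exactly $3$ in the worst case. We close with the two restrictions of our
reduction, which indicate where faster practical algorithms may still be found.

\paragraph*{Few requests per file.}
We did not try to optimize the exponent $40$. However, the construction needs strides that differ by powers of the number of labels, so it does not reach instances where $n$ is
close to $\nreq$. Whether quartic time is needed for one request per file remains open.

\paragraph*{No U-turn penalty.}
The penalty is used only in Lemma~\ref{lem:structure}, where it prevents the files of a zone from being read by detours of their own. We do not know whether the cubic lower bound
survives when $U=0$.

\end{document}
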